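# On High-Dimensional Limits of Irreversible Metropolis Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian assisted Metropolis sampling (HAMS) and generalized Hamiltonian Monte Carlo carry a momentum from one iteration to the next and reverse it upon rejection. We develop an optimal scaling theory for these algorithms under product targets of dimension $d\to\infty$. With step sizes of order $d^{-1/4}$, the limit is Langevin dynamics in which all coordinates reverse together, at random times whose law we identify. With larger step sizes, the rejections can trap the chain. The limit is then a diffusion with an explicit speed, which is of smaller order than independent rejections would give. We determine the order of the number of iterations needed as a function of all the tuning parameters. With fixed friction and a fixed acceptance rate, HAMS-A and generalized Hamiltonian Monte Carlo need order $d^{1/2}$ iterations, more than the $d^{1/3}$ of reversible Langevin sampling. The position noise of HAMS-$k$ restores $d^{1/3}$, and the best tuning gives $d^{1/4}$. For targets with a slow Gaussian direction we obtain an analogue of the 0.574 rule: the acceptance rate should equal the momentum carryover.

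**Key words and phrases.** Generalized reversibility; Hamiltonian Monte Carlo; Langevin dynamics; Markov chain Monte Carlo; Optimal scaling.

## 1 Introduction

Many algorithms for sampling from a density proportional to $\exp\{-\mathcal U(x)\}$ are based on underdamped Langevin dynamics,

$$
\mathrm dx_t=u_t\,\mathrm dt,\qquad \mathrm du_t=-\nabla\mathcal U(x_t)\,\mathrm dt-\eta u_t\,\mathrm dt+\sqrt{2\eta}\,\mathrm dB_t. \tag{1}
$$

The momentum $u$ moves the position in a consistent direction over many gradient evaluations. A Metropolis test after each step removes the discretization bias, provided that the momentum is reversed when the test fails. Examples are generalized Hamiltonian Monte Carlo (GHMC; Horowitz, 1991), the Metropolis-adjusted BP algorithm (Bussi and Parrinello, 2007), and HAMS (Song and Tan, 2020). Song and Tan (2021) related HAMS to (1), derived a default friction $\eta\approx2$, and introduced HAMS-$k$, which adds a small noise to the position. In their high-dimensional experiments the step size was tuned to an acceptance rate near 70%.

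For reversible algorithms, such targets for the acceptance rate come from optimal scaling theory. Under product densities, random walk Metropolis, the Metropolis-adjusted Langevin algorithm (MALA) and Hamiltonian Monte Carlo need order $d$, $d^{1/3}$ and $d^{1/4}$ steps. Their optimal acceptance rates are 0.234, 0.574 and 0.651 (Roberts et al., 1997; Roberts and Rosenthal, 1998; Beskos et al., 2013). See Dobson et al. (2026) for a unified treatment. Riou-Durand and Vogrinc (2022) cover Langevin trajectories, with the momentum fully resampled between tests.

Less is known when the momentum persists across tests. The reversals vanish in the limit of Ottobre et al. (2016), and are made rare in the mixing bounds of Bou-Rabee and Oberdörster (2024). Bou-Rabee (2026) and Oberdörster (2026) control them with the modified test of Neal (2020). For Gaussian fields, Kennedy and Pendleton (2001) predicted the order $d^{1/4}$ for GHMC by treating the rejections as independent events. Limits with velocity jumps are known for lifted chains and piecewise deterministic samplers (Bierkens and Roberts, 2017; Bierkens et al., 2022). To our knowledge, no limit that retains the reversals has been established for GHMC or HAMS.

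In this article we establish such limits. First, for step sizes of order $d^{-1/4}$, the chain converges to (1) with collective reversals (Section 3). In contrast with the classical limits, different coordinates remain dependent.

Second, when rejections are more frequent than momentum renewal, a corrected position is almost conserved. The chain converges to overdamped Langevin dynamics with an explicit speed, and the independence approximation fails by an unbounded factor (Section 4).

Third, we give matching upper and lower bounds on the number of iterations in terms of the step size, the friction and the position noise (Section 5). They show that tuning to a fixed acceptance rate can make irreversible sampling polynomially slower than MALA.

Finally, we justify the independence approximation for targets with a slow direction, and derive a tuning rule (Section 6). All proofs are in the Supplement.

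**Notation.** Tuning parameters depend on $d$, and limits are taken as $d\to\infty$. We write $a\lesssim b$ if $a/b$ is bounded, and $a\asymp b$ if also $b\lesssim a$. The Hermite polynomials are $\mathrm{He}_1(u)=u$, $\mathrm{He}_2(u)=u^2-1$ and $\mathrm{He}_3(u)=u^3-3u$. For $z=(x,u)$, let $\bar z=(x,-u)$. The words even and odd refer to this map.

## 2 Review of HAMS

With the default $\phi=a_2/(2-a_1)$ of Song and Tan (2021), HAMS proposes

$$
\begin{aligned}
x^*&=x-a_1\nabla\mathcal U(x)+a_2u+Z^{(1)},\\
u^*&=(a_3-1+\phi a_2)u-\phi\{\nabla\mathcal U(x)+\nabla\mathcal U(x^*)\}+\phi Z^{(1)}+Z^{(2)}.
\end{aligned}
$$

In each coordinate, $(Z^{(1)},Z^{(2)})\sim\mathcal N(0,2A-A^2)$ with $A=\left(\begin{smallmatrix}a_1&a_2\\a_2&a_3\end{smallmatrix}\right)$. We take $0<a_1<1$ and $a_2>0$, and use the following equivalent form.

**Lemma 1.** *Let $h^2=a_1(2-a_1)$, $b=h/(1+\sqrt{1-h^2})$, $c=a_2/h$ and $\rho=a_3-1+\phi a_2$. One iteration of HAMS is as follows.*

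- *In each coordinate, draw $(\xi,v)$ from its conditional law given $u$, where $(u,\xi,v)$ is centered Gaussian with unit variances, $\mathrm{Cov}(u,\xi)=\mathrm{Cov}(\xi,v)=c$ and $\mathrm{Cov}(u,v)=\rho$.*
- *Compute*
$$
x^*=x+h\{\xi-b\nabla\mathcal U(x)\},\quad p=b\{\nabla\mathcal U(x)+\nabla\mathcal U(x^*)\},\quad \xi^*=\xi-p,\quad u^*=v-cp.
$$
- *Let $\Delta=\mathcal U(x^*)-\mathcal U(x)+(|\xi^*|^2-|\xi|^2)/2$. Move to $z^*=(x^*,u^*)$ with probability $\alpha=\min(1,\mathrm e^{-\Delta})$, and otherwise to $(x,-u)$.*

We call $\rho$ the carryover and put

$$
\gamma=1-\rho,\qquad \delta=1-c^2,\qquad \epsilon=ch,\qquad \sigma=\sqrt d\,h^3 .
$$

Thus $\gamma$ is the friction per iteration, $\delta h^2$ is the variance of the position noise, and $\epsilon$ is the time step in (1). The Gaussian triple exists exactly when $0\le\gamma\le2\delta$.

HAMS-A has $\gamma=2\delta$, and HAMS-$k$ has $c^2\to1/(1+2k)$ as $h\to0$. Metropolis-adjusted BP is obtained by taking $b=h/2$ and $\gamma=\delta$. GHMC with one leapfrog step, written with its refreshment split in halves, is the same as BP except that a rejection leads to $(x,-v)$. In all cases, a fixed friction $\eta$ means $\gamma/\epsilon\to\eta$. Our results hold for HAMS, BP and GHMC.

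Throughout, $h\to0$, the chain $z_n=(x_n,u_n)$ starts in stationarity, and

$$
\mathcal U(x)=\sum_{i=0}^dU(x_i).
$$

Here $\pi\propto\mathrm e^{-U}$ is a probability density on $\mathbb R$, and $U\in C^4$ has bounded derivatives of orders 2, 3 and 4. Convexity is not assumed. We write $x_{n,i}$ for coordinate $i$ at iteration $n$.

Let $\mu=1$ for HAMS and $\mu=0$ for BP and GHMC. To leading order, one coordinate contributes $h^3g(x,\xi)$ to $\Delta$, where

$$
g=g_1(x)\xi+g_3(x)\mathrm{He}_3(\xi),\qquad g_1=\frac{U'(U''-\mu)-U'''}{4},\qquad g_3=-\frac{U'''}{12}.
$$

Put $V_1=\pi(g_1^2)$, $V_3=6\pi(g_3^2)$ and $V=V_1+V_3$. The part of $g$ that is predictable from the current state, and its variance, are

$$
\bar g(x,u)=cg_1(x)u+c^3g_3(x)\mathrm{He}_3(u),\qquad \bar V=c^2V_1+c^6V_3 .
$$

We assume $V_1>0$. If $g_1\equiv0$, then the bounded function $U''-\mu$ is a multiple of $\mathrm e^U$ and so vanishes. Hence we exclude only HAMS under a unit-variance Gaussian target, where it never rejects.

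By Lemma S1 and the central limit theorem, the rejection rate $r$ satisfies

$$
1-r\to2\Phi(-\sigma_0\sqrt V/2)\ \text{ if }\sigma\to\sigma_0,\qquad r\sim\sigma\sqrt{V/(2\pi)}\ \text{ if }\sigma\to0, \tag{2}
$$

where $\Phi$ is the standard normal distribution function. A fixed acceptance rate therefore corresponds to $h\asymp d^{-1/6}$.

## 3 Limit with collective reversals

We first consider a bounded number of rejections per unit of time. Suppose that

$$
c\to c_0\in(0,1],\qquad \gamma/\epsilon\to\eta\in[0,\infty),\qquad \sigma/\epsilon\to\ell\in[0,\infty). \tag{3}
$$

The case $\ell>0$ means $h\asymp d^{-1/4}$. In limiting expressions, $\bar g$ and $\bar V$ are evaluated at $c_0$.

For $R=\{t_1<\dots<t_k\}\subset(0,T)$, let $Z^R$ start from $\pi\otimes\mathcal N(0,1)$, follow (1) with potential $U$, and reverse its momentum at the times in $R$. Let $\zeta^R$ be the Gaussian process with covariance and mean

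$$
C^R(s,t)=\mathrm E\{\bar g(Z^R_{s-})\,\bar g(Z^R_{t-})\},\qquad \mathrm E\,\zeta^R(t)=\ell\int_0^tC^R(s,t)\,\mathrm ds .
$$

Finally, let $\psi(y)=\mathrm E\{y+(V-\bar V)^{1/2}\mathcal Z\}_+$ with $\mathcal Z\sim\mathcal N(0,1)$.

**Theorem 1.** *Assume (3). The set of times $n\epsilon\in[0,T]$ at which a rejection occurs converges in law to a finite random set $\mathcal R$. The probability density that $\mathcal R$ equals $R=\{t_1<\dots<t_k\}$ is*

$$
p_k(R)=\ell^k\,\mathrm E\left[\prod_{j=1}^k\psi\{\zeta^R(t_j)\}\,\exp\left(-\ell\int_0^T\psi\{\zeta^R(t)\}\,\mathrm dt\right)\right],\qquad k\ge0. \tag{4}
$$

*Jointly, any fixed number of coordinates of $z_{\lfloor t/\epsilon\rfloor}$ converge in the Skorokhod topology. Given $\mathcal R$, their limits are independent copies of $Z^{\mathcal R}$.*

For $\ell=0$ we recover (1). For $\ell>0$ the coordinates are dependent, because their momenta jump at the same times.

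The reversals also have memory. When $c_0=1$ we have $\psi(y)=y_+$, and $\zeta^R$ changes sign at a reversal. Hence $p_2(t_1,t_2)\to0$ as $t_2\downarrow t_1$, so that $\mathcal R$ is not a Poisson process. Moreover, the mean of $\zeta^R$ initially rises at rate $\ell\bar V$. A run of acceptances therefore raises the chance of a rejection. This effect dominates at larger step sizes.

## 4 Limit with trapping

In this and the next section we assume

$$
\sigma\lesssim1,\qquad \gamma\gtrsim h,\qquad c\gtrsim1. \tag{5}
$$

The first two conditions keep the acceptance rate and the friction away from zero. The third holds for HAMS-$k$, and for HAMS-A, BP and GHMC with carryover bounded below by a positive constant.

**Theorem 2.** *Assume (5), $\sigma\to0$ and $\gamma/\sigma\to0$. Let*

$$
s_d=\frac{\delta h^2}{2}+\frac{4\gamma}{d\,h^4\,(2V_1+c^4V_3)}. \tag{6}
$$

*Then the finite-dimensional distributions of $x_{\lfloor t/s_d\rfloor,0}$ converge to those of the stationary solution of $\mathrm dx_t=-U'(x_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$.*

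With a fixed friction, the theorem covers the whole range $d^{-1/4}\ll h\ll d^{-1/6}$.

The first term of (6) comes from the position noise, and the second from the momentum. If rejections were independent, the momentum would contribute about $\epsilon^2/(\gamma+2r)\asymp h^2/\sigma$. Its actual contribution is of order $\gamma h^2/\sigma^2$, which is smaller by the factor $\gamma/\sigma$. In particular, more friction makes the chain faster in this regime.

The mechanism is easiest to see for a Gaussian target. Each accepted step shifts $\sum_ix_iu_i$ by nearly the same amount, of order $dh^3$, and each rejection negates it. Stationarity keeps this sum at order $\sqrt d$. The chain can therefore make only about $1/\sigma$ net steps along a trajectory, after which it must retrace its path. Subtracting this displacement from $x_0$ gives a corrected position that, to leading order, moves only through the friction and the injected noise.

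## 5 Number of iterations

The next result covers all of (5), including fixed acceptance rates. Define

$$
N_d=\frac1{h^2}\left(\delta+\frac{\gamma}{\gamma^2+\sigma^2}\right)^{-1}. \tag{7}
$$

By (2), $\sigma$ can be replaced by the rejection rate $r$ without changing the order.

**Theorem 3.** *Assume (5), and let $f\in L^2(\pi)$.*

*(a) If $n/N_d\to\infty$, then $n^{-1}\sum_{t<n}f(x_{t,0})\to\pi(f)$ in $L^2$.*

*(b) If $n/N_d\to0$, then $n^{-1}\sum_{t<n}f(x_{t,0})-f(x_{0,0})\to0$ in $L^2$.*

Thus a run much shorter than $N_d$ is worth a single draw, and a run much longer than $N_d$ is consistent.

**Corollary 1.** *Under (5), $N_d\gtrsim d^{1/4}$, with equality of order if and only if $h\asymp\gamma\asymp d^{-1/4}$. With a fixed friction $\eta>0$ and $h\asymp d^{-a}$, $a\ge1/6$, the order of $N_d$ is as follows.*

| Algorithm | General $a$ | $a=1/6$ | $a=1/5$ | $a=1/4$ |
|---|---|---|---|---|
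| HAMS-A, BP, GHMC | $d^{\max(a,\,1-3a)}$ | $d^{1/2}$ | $d^{2/5}$ | $d^{1/4}$ |
| HAMS-$k$, $k>0$ | $d^{\min\{2a,\,\max(a,\,1-3a)\}}$ | $d^{1/3}$ | $d^{2/5}$ | $d^{1/4}$ |

The column $a=1/6$ includes the default friction combined with 70% acceptance. There HAMS-A is slower than MALA by a factor of order $d^{1/6}$, whereas HAMS-$k$ is not. This is compatible with the experiments of Song and Tan (2021), in which the targets were preconditioned to be close to standard Gaussian. It shows that the same tuning does not remain efficient when the departure from that Gaussian accumulates with the dimension.

The table also shows that the efficiency of HAMS-$k$ is not unimodal in the step size. Reducing $h$ from $d^{-1/6}$ first makes it worse, and only later makes it better.

## 6 Default choice of acceptance rate

Momentum is most useful when some direction is much wider than the others. We therefore replace the law of coordinate 0 by $\mathcal N(0,\omega^{-2})$, with $\omega\to0$. Let $C_0(t)$ be the stationary autocovariance of $\bar g$ under Hamiltonian dynamics with potential $U$. We assume

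$$
S^{-1}\int_0^S|C_0(t)|\,\mathrm dt\to0\quad\text{as }S\to\infty. \tag{8}
$$

This holds if the period of the orbit through a stationary draw has an atomless law. Indeed, $\bar g$ is odd and so has mean zero on each periodic orbit. Its spectral measure is then atomless, and Wiener's lemma applies. Condition (8) fails for identical harmonic oscillators.

**Theorem 4.** *Assume (8), $\omega\to0$, $c\to c_0>0$, and*

$$
\frac{\gamma}{\omega\epsilon}\to\eta\in(0,\infty),\qquad \frac{\sigma\sqrt{V/(2\pi)}}{\omega\epsilon}\to\lambda\in(0,\infty).
$$

*Then $(\omega x_{n,0},u_{n,0})$, with $n=\lfloor t/(\omega\epsilon)\rfloor$, converges weakly to the stationary solution $(y_t,u_t)$ of (1) with potential $y^2/2$, whose momentum is reversed at the times of an independent Poisson process of rate $\lambda$.*

As usual in optimal scaling, we optimize the limit. Let $I(f)=2\int_0^\infty\mathrm{Corr}\{f(y_0),f(y_t)\}\,\mathrm dt$. For given $d$, $\omega$ and $c$, we have $h\propto\sqrt\lambda$. The number of iterations per effective draw is therefore proportional to $I(f)/\sqrt\lambda$.

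**Corollary 2.** *The cost $\sup_fI(f)/\sqrt\lambda$, with the supremum over nonconstant square-integrable $f$, is uniquely minimized at $\eta=\lambda=1/\sqrt3$.*

In terms of the algorithm, the optimum is

$$
r\sim1-\rho\sim\omega\epsilon/\sqrt3 .
$$

The first relation says that the acceptance rate should equal the carryover, and it involves no feature of the target. It agrees in order with (7), where the momentum term is largest at $\gamma\asymp r$.

## 7 Conclusion

We have obtained high-dimensional limits for Metropolis samplers that reverse a persistent momentum, the order of their cost, and a tuning rule. The results concern product targets in stationarity. At a fixed acceptance rate we have determined the time scale but not the limiting process. HAMS-B and the Metropolis-adjusted BAOAB and ABOBA algorithms are not covered. It would be interesting to treat these cases, and to study trapping for dependent targets.

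---

# Supplementary Material

For random variables, $A=O(e)$ means $\|A\|_p\lesssim e$ for every $p<\infty$, and $o(e)$ is defined likewise. The norm $\|\cdot\|$ is that of $L^2$. By Rosenthal's inequality, a sum of $d$ independent centered $O(e)$ terms is $O(\sqrt d\,e)$.

Coordinates $1,\dots,d$ are called the background. We treat HAMS and BP first, and give the changes for GHMC in Section II.8.

## I Preliminaries

### I.1 Proof of Lemma 1

Set $\xi=(a_2u+Z^{(1)})/h$, $v_0=(a_3-1)u+Z^{(2)}$ and $v=v_0+\phi h\xi$. The entries of $2A-A^2$ give

$$
\mathrm{Var}\,\xi=1,\qquad \mathrm{Var}\,v_0=1-a_2^2,\qquad \mathrm{Cov}(v_0,h\xi)=a_2(1-a_1).
$$

Since $\phi h^2=a_1a_2$, it follows that $\mathrm{Var}\,v=1$ and $\mathrm{Cov}(\xi,v)=c$. The other two covariances are immediate.

Next, $hb=a_1$ and $cb=\phi$, which gives the proposal. Finally, $b=h/(2-a_1)$ and $b^2=a_1/(2-a_1)$. Expanding $|\xi-p|^2$ then shows that $\Delta$ equals $\Delta G$ in Corollary 2 of Song and Tan (2021). ∎

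### I.2 A single proposal

For one stationary coordinate, let $\theta=(x,u,\xi,v)$ and

$$
X=\xi-cu,\qquad Y=v-\rho u,\qquad J\theta=(x^*,-u^*,-\xi^*,-u+cp).
$$

The noises $X$ and $Y$ are independent of $z=(x,u)$. They have variances $\delta$ and $1-\rho^2$, and covariance $c\gamma$.

The map $J$ acts on $(x,\xi)$ as a volume-preserving involution. It swaps and negates the residuals $u-c\xi$ and $v-c\xi$, which are exchangeable and independent of $(x,\xi)$. Hence $\mathrm E\{\mathrm e^{-\Delta}K(J\theta)\}=\mathrm EK(\theta)$, and in particular $\mathrm E\,\mathrm e^{-\Delta}=1$.

The proposal generated by $J\theta$ is $\bar z$. Therefore, for any test function $F$,

$$
\mathrm E\{K(\theta)F(z^*)\}=\mathrm E\{K^{\leftarrow}(z)F(z)\},\qquad K^\leftarrow(z):=\mathrm E\{\mathrm e^{-\Delta}K(J\theta)\mid\text{state }\bar z\}. \tag{S1}
$$

Also write $K^\to=\mathrm E(K\mid z)$ and $QF=\mathrm E\{F(z^*)\mid z\}$. These operations factorize over coordinates. The density of $z^*$ relative to the stationary law is $w=1^\leftarrow$ for one coordinate, and $W=\prod_{i=1}^dw(z_i)$ for the background.

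From now on, $\Delta_i$ is the energy error of coordinate $i$ and $\Delta=\sum_i\Delta_i$.

**Lemma S1.** *Suppose $\sigma\lesssim1$. Then:*

*(a) $\Delta_i=h^3g(x_i,\xi_i)+O(h^4)$ and $\mathrm E\Delta_i=h^6V/2+O(h^7)$.*

*(b) $w=1+h^3\bar g+O(h^4)$ and $1/w=1+O(h^3)$.*

*(c) $\Delta$, $\mathrm e^{\pm\Delta}-1$, $1/\alpha-1$ and $W^{\pm1}-1$ are all $O(\sigma)$.*

*(d) If $\sigma\to0$, then $W-1=h^3\sum_{i\ge1}\bar g(z_i)+o(\sigma)$.*

*Proof.* Let $|U''|\le L$. Integrating $\mathrm e^{-U(x)+tU'(x)}\le\mathrm e^{-U(x-t)+Lt^2/2}$ shows that $U'$ is sub-Gaussian under $\pi$. Eliminating $\xi$ gives

$$
\Delta_i=U(x^*)-U(x)-\frac bh\{U'(x)+U'(x^*)\}(x^*-x)+\frac{b^2}2\{U'(x^*)^2-U'(x)^2\}. \tag{S2}
$$

Here $b/h=1/2+\mu h^2/8+O(h^4)$. Taylor expansion gives the first part of (a), with remainder at most $h^4$ times a polynomial in $|U'(x)|$ and $|\xi|$.

Equation (S2) also gives $|\Delta_i|\le Ch^2\{\xi^2+U'(x)^2\}$, so $\mathrm e^{|\Delta_i|}=O(1)$. Expanding $\mathrm E\,\mathrm e^{-\Delta_i}=1$ now gives the mean in (a). It follows that $\mathrm E\,\mathrm e^{t\Delta_i}=1+O(h^6)$ for each real $t$. Thus $\Delta=O(\sigma)$ and $\mathrm e^{\pm\Delta}=O(1)$. Parts (b) and (c) follow from (S1) and Jensen's inequality, because $\bar g$ is odd.

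For (d), expand the product $W$ in the independent centered variables $w(z_i)-1$. The terms of degree at least two have total $L^2$ norm $O(\sigma^2)$. Their sum is also $O(\sigma)$ in every $L^p$, and hence $o(\sigma)$ by interpolation. The linear term is $h^3\sum\bar g(z_i)+O(\sigma h)$. ∎

Since $w$ and $W$ are $O(1)$, any $O(\cdot)$ bound for a function of $z$ also holds for the same function of $z^*$.

**Lemma S2.** *Assume (5). Let $a(x)$ and $a'(x)$ be bounded by polynomials in $|U'(x)|$. For $k=1,2,3$, the function $K_{k,a}=a(x)\{\mathrm{He}_k(v)-\rho^k\mathrm{He}_k(u)\}$ satisfies*

$$
K_{k,a}=O(\sqrt\gamma),\qquad K_{k,a}^\to=0,\qquad K_{k,a}^\leftarrow=(1-\rho^{2k})\,a\,\mathrm{He}_k(u)+O(h\sqrt\gamma). \tag{S3}
$$

*Now let $f\in C_c^\infty$, $a=f'$, $\mathcal Lf=f''-U'f'$ and $\Psi_a=c(aU'+\rho a')/(1+\rho)-ca'u^2$. Then $(au)^\leftarrow=\rho au+O(h)$, and*

$$
(aY)^\leftarrow=(1-\rho^2)\{au+h\Psi_a+O(h^{3/2})\}, \tag{S4}
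$$

$$
(aX)^\leftarrow=c\gamma au-\delta h\,\mathcal Lf-c^2\gamma h\,a'\mathrm{He}_2(u)+O(h^2\sqrt\delta), \tag{S5}
$$

$$
Q(au)=\rho au+ch\{\mathcal Lf+\rho a'\mathrm{He}_2(u)\}+O(h^2). \tag{S6}
$$

*Proof.* Under (5), $\rho\ge2c^2-1$ is bounded away from $-1$. Hence $1-\rho^{2k}\asymp\gamma$ and $v-u=O(\sqrt\gamma)$. The factor $\mathrm e^{-\Delta_i}=1+O(h^3)$ in (S1) is absorbed in all the remainders.

The function $t\mapsto\mathrm{He}_k(u+t)-\rho^k\mathrm{He}_k(v+t)$ is a polynomial with $O(\sqrt\gamma)$ coefficients. Taking $t=-cp=O(h)$ gives

$$
K_{k,a}(J\theta)=(-1)^ka(x)\{\mathrm{He}_k(u)-\rho^k\mathrm{He}_k(v)\}+O(h\sqrt\gamma).
$$

Then (S3) follows from $\mathrm E\{\mathrm{He}_k(v)\mid u\}=\rho^k\mathrm{He}_k(u)$.

For the other formulas, use $a(x^*)=a+h\xi a'+O(h^2)$ and $p=hU'+O(h^2)$, together with

$$
Y\circ J=\rho v-u+\gamma cp,\qquad X\circ J=cv-\xi+\delta p .
$$

Here $\rho v-u=O(\sqrt\gamma)$ and $cv-\xi=O(\sqrt\delta)$. Their conditional means given $u$ are $-(1-\rho^2)u$ and $-c\gamma u$. The other moments needed are

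$$
\begin{aligned}
\mathrm E\{\xi(\rho v-u)\mid u\}&=c\rho\gamma-c(1-\rho^2)u^2,\\
\mathrm E\{\xi(cv-\xi)\mid u\}&=-\delta-c^2\gamma\,\mathrm{He}_2(u),\\
\mathrm E(\xi v\mid u)&=c+c\rho\,\mathrm{He}_2(u).
\end{aligned}
$$

Substitution, with $u$ replaced by $-u$ in (S1), gives the claims. The remainder inside the braces of (S4) is $O(h^2/\sqrt\gamma)=O(h^{3/2})$. ∎

### I.3 Sums along the chain

Write $S_nF=\sum_{t<n}F(z_t)$. By generalized detailed balance (Song and Tan, 2020), the stationary path keeps its law when both time and momenta are reversed. Hence replacing $F$ by its even part does not increase $\|S_nF\|$.

We use forward and backward martingales, an idea due to Lyons and Zheng (1988). Let $H_t$ be a fixed function of all the variables of iteration $t$. Put $H^\to(z_t)=\mathrm E(H_t\mid z_t)$ and $H^\leftarrow(z_{t+1})=\mathrm E(H_t\mid z_{t+1})$. By the Markov property, $H_t-H^\to(z_t)$ is an orthogonal sequence, and so is $H_t-H^\leftarrow(z_{t+1})$. Subtracting the two sums gives

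$$
\|S_n(H^\to-H^\leftarrow)\|\le\sqrt n\,\{\|H_0-H^\to(z_0)\|+\|H_0-H^\leftarrow(z_1)\|\}+2\|H\|\le4\sqrt n\,\|H\|. \tag{S7}
$$

Averaging them gives

$$
\|\mathcal M_nH\|\le\sqrt n\,\|H\|,\qquad \mathcal M_nH:=\sum_{t<n}\Big[H_t-\tfrac12\{H^\to(z_t)+H^\leftarrow(z_{t+1})\}\Big]. \tag{S8}
$$

If $H=\mathbf 1\{\text{accept}\}K/\alpha$ for a function $K$ of the proposal variables, then $H^\to=K^\to$ and $H^\leftarrow=K^\leftarrow$, by (S1).

Below, $a$, $u$, $X$ and $Y$ refer to coordinate 0 whenever they occur in a scalar expression.

**Lemma S3.** *Assume (5). Let $a=f'$ with $f\in C_c^\infty$, and let $\chi=O(e)$ be a function of the background state.*

*(a) If $K=O(e')$ depends only on $\theta_0$ and $K^\to=0$, then $\|S_n(K^\leftarrow\chi)\|\lesssim\sqrt n\,ee'$.*

*(b) $\|S_n(au\chi)\|\lesssim e(\sqrt{n/\gamma}+nh)$ and $\|S_n\{a'\mathrm{He}_2(u)\}\|\lesssim\sqrt{n/\gamma}+n\sqrt h$.*

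*(c) For $\Psi=au$ or $\Psi=\Psi_a$, we have $\|S_n(\Psi W-Q\Psi)\|\lesssim\sqrt{n(\sigma+\gamma)}+1+nh^3$.*

*Proof.* For (a), take $H=\mathbf 1\{\text{accept}\}K\chi(z^*)/\{\alpha W(z^*)\}$. Then $H^\to=0$, $H^\leftarrow=K^\leftarrow\chi$ and $\|H\|\lesssim ee'$, so (S7) applies. Part (b) follows from (a), using (S4) and (S3).

For (c), take $H=\mathbf 1\{\text{accept}\}\Psi(z^*)/\alpha$. Then $H^\to=Q\Psi$ and $H^\leftarrow=\Psi W+O(h^3)$. Given the proposal, $\mathbf 1\{\text{accept}\}/\alpha$ has mean 1 and variance $1/\alpha-1=O(\sigma)$. Also $\Psi(z^*)-\Psi(z)=O(\sqrt\gamma)$ and $1-\alpha=O(\sigma)$. Hence $H_t$ is within $C\sqrt{\sigma+\gamma}$ in $L^2$ of both $\Psi(z_t)$ and $\Psi(z_{t+1})$. Conditional expectations are best $L^2$ approximations, so the first inequality of (S7) gives (c). ∎

The next lemma shows that frequent reversals average out odd functions. Put $s_0=\gamma h^2/\sigma^2$.

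**Lemma S4.** *Assume (5) and $\gamma/\sigma\to0$. If $q$ is odd and $q=O(e)$ with $e=h^2/\sigma+h\sqrt\gamma$, then*

$$
\|S_nq\|\lesssim(ns_0)^{1/2}(h/\sigma+\sigma)^{1/4}+ns_0\,h/\sigma .
$$

*Proof.* Regard $\Delta$ and $\alpha$ as functions of the vectors $(x,\xi)$. Write $\Delta(x,\pm\xi)=B\pm D$, and let $\tilde r=2-\alpha(x,\xi)-\alpha(x,-\xi)$.

By Lemma S1, $\mathrm EB\sim\sigma^2V/2$ and $B-\mathrm EB=O(\sigma h)$. Since $d^{-1/2}=h^3/\sigma\lesssim\sigma$, the Berry–Esseen theorem gives

$$
\mathrm P(|D|\le\sigma y)\lesssim y\quad\text{for }y\ge\sigma. \tag{S9}
$$

Let $\iota=(h/\sigma)^{12}$ and $G=\{B\ge\sigma^2V/4,\ |D|+\sigma^2\ge\sigma\iota\}$. Markov's inequality and (S9) give $\mathrm P(G^c)\lesssim\iota$. On $G$,

$$
\tilde r\ge1-\mathrm e^{-B-|D|}\gtrsim\min\{1,\ |D|+\sigma(\sigma+\iota)\}.
$$

Integrating with (S9), we obtain

$$
\|\mathbf 1_G/\tilde r\|_{24/23}\lesssim\sigma^{-1}(\sigma+\iota)^{-1/24}\lesssim\sigma^{-1}(h/\sigma+\sigma)^{-1/2}.
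$$

Take $H=\mathbf 1\{\text{reject}\}\,q(z)\mathbf 1_G/\tilde r$. A rejection leads to $\bar z$, so $H^\leftarrow(z)=H^\to(\bar z)$. Both $G$ and $\tilde r$ are symmetric in $\xi$, and $q$ is odd. Therefore

$$
H^\to-H^\leftarrow=q\,\mathrm P(G\mid z).
$$

Now $e^2/\sigma\lesssim s_0(h/\sigma+\sigma)$ because $\gamma\gtrsim h$. Hölder's inequality gives

$$
\|H\|^2\le\mathrm E(q^2\mathbf 1_G/\tilde r)\lesssim s_0(h/\sigma+\sigma)^{1/2}.
$$

Also $e\lesssim s_0(\sigma/h)^2$, so $\|q\,\mathrm P(G^c\mid z)\|\lesssim e\,\iota^{1/4}\lesssim s_0h/\sigma$. Apply (S7) to the first part of $q$, and the triangle inequality to the second. ∎

## II Technical details

### II.1 Proof of Theorem 1

Fix $R$ and put $n_j=\lfloor t_j/\epsilon\rfloor$. The *forced chain* starts in stationarity and draws a proposal at every iteration. It rejects at $n_1,\dots,n_k$ and accepts otherwise. Its coordinates are independent and identically distributed.

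For a bounded path functional $F$, the expectation of $F$ under the actual chain, restricted to this pattern of rejections on $[0,T]$, is

$$
\mathrm E^{\rm forced}\Big[F\prod_{j=1}^k(1-\alpha_{n_j})\exp\Big\{-\sum_{m\notin\{n_j\}}(\Delta_m)_+\Big\}\Big]. \tag{S10}
$$

In this subsection, the subscript of $\Delta_m$ denotes the iteration.

**One forced coordinate.** Between rejections,

$$
x_{m+1}=x_m+\epsilon u_m+hX_m-hbU'(x_m),\qquad u_{m+1}=u_m-\gamma u_m+Y_m-cp_m.
$$

The partial sums of $hX_m$ and $Y_m$ over $[0,T]$ are Gaussian martingales with variances $O(h)$ and $O(1)$. Since $U'$ is Lipschitz, Gronwall's inequality shows that $u_m$ and $U'(x_m)$ are sub-Gaussian, uniformly in $m$, $d$ and the $k$ rejection times. The same inequality gives convergence of this Euler-type scheme to $Z^R$.

Let $e_m$ be the energy error of this coordinate at iteration $m$. Then $e_m=h^3g(x_m,cu_m+X_m)+O(h^4)$. Deleting the noises of finitely many iterations changes the path by $o(1)$, so the corresponding $X_m$ are asymptotically independent of the path. For $m=\lfloor t/\epsilon\rfloor$ and $m'=\lfloor s/\epsilon\rfloor$ with $s\ne t$, it follows that

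$$
h^{-6}\,\mathrm Ee_m^2\to V,\qquad h^{-6}\,\mathrm E(e_me_{m'})\to C^R(s,t). \tag{S11}
$$

The mean of $e_m$ is needed to order $h^5$. We obtain it from an identity of the type of Jarzynski (1997). Let $\Sigma_m$ be the sum of the $e_j$ over accepted iterations $j<m$. By Section I.2 and induction, weighting by $\mathrm e^{-\Sigma_m}$ makes the law of $z_m$ exactly stationary. Hence $\mathrm E(\mathrm e^{-\Sigma_m}e_m)=O(h^6)$.

Moreover $\Sigma_m=O(h^2)$. The quadratic bound after (S2) and Jensen's inequality give $\mathrm e^{|\Sigma_m|}=O(1)$. Therefore

$$
\mathrm Ee_m=\mathrm E(\Sigma_me_m)+O(h^6)=\frac{h^6}{\epsilon}\Big\{\int_0^tC^R(s,t)\,\mathrm ds+o(1)\Big\}. \tag{S12}
$$

**The sum over coordinates.** Let $\zeta_d(t)=\Delta_{\lfloor t/\epsilon\rfloor}/\sigma$. The preceding bounds give $\zeta_d(t)=O(1)$, uniformly in $t$ and the rejection times.

By (S11), (S12) and Lyapunov's theorem, the values of $\zeta_d$ at distinct times converge jointly to $\zeta^R(t)+(V-\bar V)^{1/2}\mathcal Z_t$, where the $\mathcal Z_t$ are independent standard normal variables, independent of $\zeta^R$. A fixed set of coordinates contributes only $O(d^{-1/2})$ to $\zeta_d$, so their paths are independent of this limit.

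To pass to integrals, take independent uniform times $s_1,\dots,s_l$ in $[0,T]$. The average $(T/l)\sum_j\zeta_d(s_j)_+$ approximates $\int_0^T\zeta_d(t)_+\,\mathrm dt$ within $Cl^{-1/2}$ in $L^2$, uniformly in $d$. Let $d\to\infty$ and then $l\to\infty$. Jointly with the variables above,

$$
\int_0^T\zeta_d(t)_+\,\mathrm dt\Rightarrow\int_0^T\psi\{\zeta^R(t)\}\,\mathrm dt. \tag{S13}
$$

**Conclusion.** Let $F$ be bounded and continuous in the rejection times and in the paths of finitely many coordinates. We have $(1-\alpha_{n_j})/\epsilon=\ell\,\zeta_d(t_j)_++o(1)$. Thus $\epsilon^{-k}$ times (S10) converges to $p_k(R)$ times the expectation of $F$ under independent copies of $Z^R$. It is also bounded uniformly in $R$. Dominated convergence allows integration over $R$ for each $k$.

Under the actual stationary chain, the expected number of rejections is $O(T\sigma/\epsilon)=O(1)$. Large $k$ therefore contribute uniformly little. Summing over $k$ proves the convergence, and $F=1$ shows that (4) has total mass one. ∎

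### II.2 The corrected position

This subsection is used for Theorems 2 and 3. Assume (5) and $\gamma/\sigma\to0$, so that $\gamma\to0$ and $h/\sigma\to0$. Define

$$
\varphi_1=\tfrac12cg_1(x)u,\qquad \varphi_3=\tfrac14c^3g_3(x)\mathrm{He}_3(u),\qquad \varphi=\varphi_1+\varphi_3 .
$$

Then $2\varphi_1+4\varphi_3=\bar g$. Put $\Gamma=\mathrm E(\varphi\bar g)=c^2V_1/2+c^6V_3/4\asymp1$. By Lemma S1, the mean of $\varphi$ after one proposal is

$$
m_*=\mathrm E(\varphi w)=h^3\Gamma+O(h^4).
$$

Let $\kappa=ch/(dm_*)$ and $\tau=\kappa\sum_{i\ge1}\varphi(z_i)$. Since $\kappa\sqrt d\asymp h/\sigma$, the statistic $\tau$ is odd and $O(h/\sigma)$.

Write $\tau^*=\tau(z^*)$. The variables $\varphi(z_i^*)-\varphi(x_i,v_i)$ are independent and $O(h)$, with mean $m_*$. Consequently

$$
\tau^*=\tau(x,v)+ch+O(h^2/\sigma),\qquad \tau(x,v)=\tau+M+\Lambda, \tag{S14}
$$

where

$$
\begin{aligned}
M&=\kappa\sum_{i\ge1}\sum_{k=1,3}\{\varphi_k(x_i,v_i)-\rho^k\varphi_k(z_i)\}=O(h\sqrt\gamma/\sigma),\\
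\Lambda&=\kappa\sum_{i\ge1}\sum_{k=1,3}(\rho^k-1)\varphi_k(z_i)=O(h\gamma/\sigma).
\end{aligned}
$$

For $f\in C_c^\infty$ and $a=f'$, define the even function

$$
\tilde f(z)=f(x_0)-\tau\,a(x_0)u_0=f(x_0)+O(h/\sigma).
$$

It is unchanged by a rejection. Under a proposal, $f$ changes by $ha(cu+X)+O(h^2)$, and $au$ becomes $\rho au+aY+O(h)$. By (S14), the transport terms $chau$ cancel to leading order, and

$$
\tilde f(z^*)-\tilde f(z)=K+au(\gamma\tau-\rho\Lambda)+O(\gamma h+h^2/\sigma), \tag{S15}
$$

where

$$
K=haX-\tau^*aY-\rho auM .
$$

Here $K^\to=0$ and $K=O(\sqrt{s_d})$, with $s_d\asymp\delta h^2+s_0$ as in (6). The other terms of (S15) are $O(\gamma h/\sigma)=o(\sqrt{s_0})$.

Let $\tilde H_t=\tilde f(z_{t+1})-\tilde f(z_t)$, and let $q$ be the odd part of $\tilde H^\to$. To bound $q$, multiply (S15) by $\alpha$ and condition on $z$.

- The term $au(\gamma\tau-\rho\Lambda)$ is even, and multiplying it by $\alpha$ changes it by $O(\gamma h)$.
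- The term $haX$ contributes $O(h^4)$, because removing $\Delta_0$ from $\alpha$ changes $\alpha$ by $O(h^3)$.
- The rest of $K$ is conditionally centered and $O(h\sqrt\gamma/\sigma)$. Since $1-\alpha=O(\sigma)$, it contributes $O(h\sqrt\gamma)$.

Thus $q=O(h^2/\sigma+h\sqrt\gamma)$, and Lemma S4 applies to $q$.

Generalized detailed balance and the evenness of $\tilde f$ give $\tilde H^\leftarrow(z)=-\tilde H^\to(\bar z)$. Hence $q=(\tilde H^\to+\tilde H^\leftarrow)/2$. By the definition in (S8),

$$
f(x_{n,0})-f(x_{0,0})=\mathcal M_n\tilde H+S_nq+\text{remainder},\qquad \|\tilde H\|\lesssim\sqrt{s_d}. \tag{S16}
$$

The remainder has $L^2$ norm $O(h/\sigma+\sqrt{s_d})=o(1)$, uniformly in $n$.

### II.3 Proof of Theorem 2

Let $n\lesssim1/s_d$, so that $ns_0\lesssim1$. Since $\sigma\to0$, Lemma S4 gives $\|S_nq\|\to0$. Put

$$
H=\mathbf 1\{\text{accept}\}\,K/\{\alpha W(z^*)\}.
$$

By (S15) and Lemma S1, $\|\tilde H-H\|=o(\sqrt{s_d})$. Also $H^\to$ need not vanish exactly, because $W(z^*)$ depends on the background noise. We first remove this dependence by modifying the last term of $K$.

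Write $M=\kappa\sum_{i\ge1}M_i$, where $M_i=O(\sqrt\gamma)$ depends only on $\theta_i$ and $M_i^\to=0$. Let

$$
\hat H=\mathbf 1\{\text{accept}\}\,K/\alpha .
$$

This also satisfies $\|\tilde H-\hat H\|=o(\sqrt{s_d})$. Now $\hat H^\to=0$ exactly, and $\hat H^\leftarrow=K^\leftarrow=WH^\leftarrow$. From (S8) and (S16),

$$
f(x_{n,0})-f(x_{0,0})=\sum_{t<n}\hat H_t-\tfrac12S_nK^\leftarrow+o_{L^2}(1), \tag{S17}
$$

and the first sum is a martingale. It remains to identify the drift.

**Computing the drift.** By factorization,

$$
K^\leftarrow=W\Big\{h(aX)^\leftarrow-\tau(aY)^\leftarrow-\rho(au)^\leftarrow\kappa\sum_{i\ge1}M_i^\leftarrow/w(z_i)\Big\}.
$$

By (S3), $M_i^\leftarrow=2\gamma(\varphi_1+3\varphi_3)(z_i)+O(\gamma^2+h\sqrt\gamma)$. The remainder is centered, since $\mathrm EM_i^\leftarrow=\mathrm EM_i=0$. Dividing by $w(z_i)$ adds $O(\gamma h^3)$ to each term, and hence $O(\gamma\sigma\sqrt d)$ to the sum. Thus

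$$
\kappa\sum_{i\ge1}M_i^\leftarrow/w(z_i)=2\gamma\kappa\sum_{i\ge1}(\varphi_1+3\varphi_3)(z_i)+o(\gamma h/\sigma).
$$

Now use (S4), (S5), $(au)^\leftarrow=\rho au+O(h)$ and $W=1+O(\sigma)$. Apart from $-\delta h^2\mathcal Lf$, the terms that are not $au$ times a background function are

$$
O(\gamma h^2/\sigma+h^3\sqrt\delta+\sigma\delta h^2)=o(s_d),
$$

because $\sigma\to0$ and $\delta\gtrsim h$. Since $2\varphi_1+4\varphi_3=\bar g$, the coefficient of $au$ is $-2\gamma\kappa\sum_{i\ge1}\bar g(z_i)+o(\gamma h/\sigma)$. Lemma S1(d) gives

$$
-\tfrac12K^\leftarrow=\frac{\delta h^2}2\mathcal Lf+\frac{c\gamma h}{\sigma^2\Gamma}\,au(W-1)+au\chi+o(s_d), \tag{S18}
$$

where $\chi=o(\gamma h/\sigma)$ is a background function. We have $\sqrt{n/\gamma}+nh\lesssim\sigma/(\gamma h)$, so Lemma S3(b) gives $\|S_n(au\chi)\|\to0$.

For the middle term of (S18), rewrite (S6) as

$$
au(W-1+\gamma)=ch\,\mathcal Lf+\{auW-Q(au)\}+ch\rho\,a'\mathrm{He}_2(u)+O(h^2). \tag{S19}
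$$

By Lemma S3(b,c) and $h\lesssim\gamma\lesssim\sigma$,

$$
s_0\,\big\|S_n\{au(W-1)/h-c\mathcal Lf\}\big\|\lesssim s_0\Big(\frac{\sqrt{n\sigma}+1}h+n\sqrt\gamma\Big)\lesssim\sqrt{\gamma/\sigma}+\frac{\gamma h}{\sigma^2}+\sqrt\gamma\to0 .
$$

Since $\delta h^2/2+c^2s_0/\Gamma=s_d$, equation (S17) becomes

$$
f(x_{n,0})-f(x_{0,0})-s_dS_n\mathcal Lf=\text{martingale}+o_{L^2}(1). \tag{S20}
$$

**Identifying the limit.** Write $\mathcal X_t=x_{\lfloor t/s_d\rfloor,0}$. Let $F_d$ be uniformly bounded and determined by the chain up to rescaled time $t_0$. For $t_0\le t_1<t_2$, (S20) gives

$$
\mathrm E\Big[F_d\Big\{f(\mathcal X_{t_2})-f(\mathcal X_{t_1})-\int_{t_1}^{t_2}\mathcal Lf(\mathcal X_s)\,\mathrm ds\Big\}\Big]\to0 .
$$

The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ in $L^2(\pi)$ (Wielens, 1985). Each $\mathcal X_s$ has law $\pi$, so the last display extends to the whole domain of $\mathcal L$.

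Apply it to $f_s=\mathrm e^{(t-s)\mathcal L}f$ along a partition of $[t_0,t]$. The discretization error is controlled, uniformly in $d$, by the $L^2(\pi)$ modulus of continuity of $s\mapsto\mathcal Lf_s$. Hence

$$
\mathrm E[F_d\{f(\mathcal X_t)-\mathrm e^{(t-t_0)\mathcal L}f(\mathcal X_{t_0})\}]\to0.
$$

By density this holds for all bounded $f$. Induction on the number of time points completes the proof. ∎

### II.4 Proof of Theorem 3

It suffices to prove each claim along a further subsequence of any subsequence.

**Part (b).** By stationarity and density, take $f\in C_c^\infty$. We show that $\|f(x_{t,0})-f(x_{0,0})\|\to0$ uniformly in $t\le n$.

If $\gamma/\sigma\to0$, then $s_0\lesssim s_d\asymp1/N_d$. The claim follows from (S16), (S8) and Lemma S4.

If $\sigma\lesssim\gamma$, then $N_d\asymp\gamma/h^2$. The increment of $f$ is $O(h)$. Its conditional mean is $ch\,au\chi+O(h^2)$, where $\chi$ is the conditional acceptance probability computed without coordinate 0. By martingale orthogonality and Lemma S3(b),

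$$
\|f(x_{t,0})-f(x_{0,0})\|\lesssim h\sqrt n+h\sqrt{n/\gamma}+nh^2\to0 .
$$

**Part (a).** The kernel of the self-adjoint operator $\mathcal L$ consists of the constants. Hence $\{\mathcal Lf:f\in C_c^\infty\}$ is dense among centered functions, and it suffices to show $\|S_n\mathcal Lf\|/n\to0$.

Since $1/N_d\lesssim h^2/\gamma\lesssim h\lesssim\gamma$, both $nh$ and $n\gamma$ diverge. By Lemma S3(b), the average of $a'\mathrm{He}_2(u)$ tends to zero.

Suppose first that $\delta\gtrsim\gamma/(\gamma^2+\sigma^2)$, so that $n\delta h^2\to\infty$. Apply Lemma S3(a) to $aX=O(\sqrt\delta)$. Take the even part of (S5) and divide by $\delta h$. Since $\gamma\le2\delta$,

$$
\|S_n\mathcal Lf\|/n\lesssim(n\delta h^2)^{-1/2}+h/\sqrt\delta+o(1)\to0 .
$$

Otherwise, we may assume $\delta=o\{\gamma/(\gamma^2+\sigma^2)\}$. Then $\gamma\to0$ and $N_d\asymp(\gamma+\sigma)^2/(\gamma h^2)$. Put $\chi=W-1+\gamma=O(\sigma+\gamma)$. By (S4),

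$$
au\chi=\frac{(aY)^\leftarrow\chi}{1-\rho^2}-h\Psi_a\chi+O(h^{3/2}),\qquad \Psi_a\chi=\Psi_aW-Q\Psi_a+O(\sqrt\gamma).
$$

Insert this in (S19), which holds under (5), and divide by $ch$. Lemma S3(a,c) gives

$$
\frac{\|S_n\mathcal Lf\|}{n}\lesssim\frac{\sigma+\gamma}{h\sqrt{n\gamma}}+\frac{\sqrt{\sigma+\gamma}}{h\sqrt n}+\frac1{nh}+o(1)\lesssim\sqrt{N_d/n}+o(1)\to0 .\qquad∎$$

### II.5 Proof of Corollary 1

Under (5), $\delta h^2\lesssim d^{-1/3}$, and

$$
\frac{h^2\gamma}{\gamma^2+\sigma^2}\le\min\Big(\frac{h^2}\gamma,\frac{h^2}{2\sigma}\Big)\lesssim\min\Big(h,\frac1{h\sqrt d}\Big)\le d^{-1/4}.
$$

Equality of order holds exactly when $h\asymp\gamma\asymp d^{-1/4}$. For the table, substitute $\gamma\asymp h$ in (7), with $\delta\asymp h$ in the first row and $\delta\asymp1$ in the second. ∎

### II.6 Proof of Theorem 4

Put $y=\omega x_0$. By (S2),

$$
\Delta_0=(y^{*2}-y^2)(1/2-b/h+b^2\omega^2/2)=O(\omega h^3).
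$$

Couple the chain with the algorithm run on the background alone, using the same noises and uniform variables. Their decisions differ within $T/(\omega\epsilon)$ iterations with probability $O(h^2)$. We may therefore take the rejection times to be those of the background chain, independent of the initial state and noises of coordinate 0.

Let $r_m=1-\alpha_m$ be the probability of rejection given the past and the current proposal. Split the iterations into blocks of length $\lfloor S/\epsilon\rfloor$. Since $\sigma/\epsilon\to0$, a given block contains no rejection with probability tending to one.

Apply (S13) with $\ell=\eta=0$. The block average of $r_m/\sigma$ converges in law to $S^{-1}\int_0^S\psi\{\zeta(t)\}\,\mathrm dt$, where $\zeta$ is centered Gaussian with covariance $C_0$. This limit has mean $\sqrt{V/(2\pi)}$. The function $\psi$ is 1-Lipschitz, so the Gaussian covariance identity gives

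$$
|\mathrm{Cov}[\psi\{\zeta(s)\},\psi\{\zeta(t)\}]|\le|C_0(t-s)|.
$$

By (8), the variance of the limit vanishes as $S\to\infty$.

The block averages are identically distributed and bounded in $L^2$. Apply the triangle inequality in $L^1$, and let $d\to\infty$ and then $S\to\infty$. For each $t$,

$$
\sum_{m<t/(\omega\epsilon)}r_m\to\lambda t\ \text{ in probability},\qquad \sum_{m<t/(\omega\epsilon)}\mathrm Er_m^2=O(\sigma)\to0 .
$$

These two conditions on the conditional probabilities of adapted events imply that their counting process converges to a Poisson process of rate $\lambda$ (Freedman, 1974; Durrett and Resnick, 1978). Given the rejection times, $(y,u_0)$ follows an Euler-type scheme with time step $\omega\epsilon$, which converges as in Section II.1. ∎

### II.7 Proof of Corollary 2

The generator is $\mathcal A+\mathcal S$, where $\mathcal A=u\partial_y-y\partial_u$ and

$$
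\mathcal SF=\eta(\partial_u^2-u\partial_u)F+\lambda\{F(y,-u)-F(y,u)\}.
$$

The operator $\mathcal A$ is antisymmetric and exchanges even and odd functions. The operator $\mathcal S$ is symmetric and nonpositive, and preserves parity.

Both preserve the orthogonal spaces of Hermite polynomials of total degree $k\ge1$ in $(y,u)$. On each space the eigenvalues have negative real parts. Indeed, an eigenfunction with imaginary eigenvalue would lie in the kernel of $\mathcal S$, so it would depend only on $y$, and would then be constant. Thus $I(f)$ is a convex combination of the values $I_k$ for the Hermite polynomials in $y$.

Put $\beta=\eta+2\lambda$. The generator maps $\beta y+u$ to $-y$, and maps $(\beta+\eta^{-1})y^2/2+yu+u^2/(2\eta)$ to $1-y^2$. Hence $I_1=2\beta$ and $I_2=\beta+\eta^{-1}$. Two applications of the arithmetic–geometric mean inequality give

$$
\frac{I_1I_2}\lambda\ge\frac{4\beta^{3/2}}{\lambda\sqrt\eta}\ge12\sqrt3 .
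$$

Equality requires $\beta\eta=1$ and $\eta=\lambda$, that is, $\eta=\lambda=1/\sqrt3$. At this point $I_1=I_2=2\beta$. It remains to show that there $I_k\le2\beta$ for all $k$.

Let $f$ be the normalized Hermite polynomial of degree $k$, and let $a=f'/k$. Then $\|a\|^2=1/k$, $\|a'\|^2=(k-1)/k$, and $f=-\mathcal A(au)+a'\mathrm{He}_2(u)$. Solve $-(\mathcal A+\mathcal S)F=f$, and split $F$ into its even and odd parts $F_e$ and $F_o$. Let $E_e$ and $E_o$ be their Dirichlet energies for $\mathcal S$.

We have $I_k/2=\langle f,F_e\rangle=E_e+E_o$ and $\mathcal AF_e=-\mathcal SF_o$. The functions $au$ and $a'\mathrm{He}_2(u)$ are eigenfunctions of $-\mathcal S$ with eigenvalues $\beta$ and $2\eta$. Therefore

$$
E_e+E_o=\langle au,-\mathcal SF_o\rangle+\langle a'\mathrm{He}_2(u),F_e\rangle\le\Big(\frac{\beta E_o}{k}\Big)^{1/2}+\Big\{\frac{(k-1)E_e}{k\eta}\Big\}^{1/2}.
$$

By Cauchy–Schwarz, $I_k\le2\beta/k+2(k-1)/(k\eta)$. This equals $2\beta$ when $\beta\eta=1$. ∎

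### II.8 Changes for GHMC

GHMC is a symmetric composition of two refreshments and a Metropolized leapfrog step, so it satisfies generalized detailed balance. Its accepted moves are those of BP, and Lemmas S1–S3 are unchanged. The rejection map $z\mapsto(x,-v)$ preserves the stationary law, and it differs from $\bar z$ by $O(\sqrt\gamma)$ in each coordinate. Hence Sections II.1 and II.6 also apply.

In Section II.2, $\tilde H$ gains the term $\mathbf 1\{\text{reject}\}\{\tilde f(x,v)-\tilde f(x,u)\}$. By (S14), its $L^2$ norm is $O(\sqrt{\sigma s_0})$. This is $O(\sqrt{s_d})$ in general and $o(\sqrt{s_d})$ when $\sigma\to0$, as required.

It remains to prove the bound of Lemma S4 for the odd part $q$ of $\tilde H^\to$. Let $\tilde q(x,\xi)$ be the odd part, in $\xi$, of

$$
\mathrm E[\alpha\{\tilde f(z^*)-\tilde f(x,v)\}\mid x,\xi].
$$

Since $\rho=c^2$, the variables $u$ and $v$ are independent given $\xi$. Also $\mathrm E\{\tilde f(x,v)\mid z\}$ is even. Hence $q=\mathrm E(\tilde q\mid z)$. By (S14) and $\delta=\gamma$,

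$$
\tilde f(z^*)-\tilde f(x,v)=ha(\xi_0-cv_0)+O(h^2/\sigma)=O(h\sqrt\gamma+h^2/\sigma),
$$

and so $\tilde q$ satisfies the same bound.

In the proof of Lemma S4, take $H=\mathbf 1\{\text{reject}\}\,\tilde q\,\mathbf 1_G/\tilde r$. The pairs $(\xi,u)$ and $(\xi,v)$ have the same law, so again $H^\leftarrow(z)=H^\to(\bar z)$. Thus $H^\to-H^\leftarrow=\mathrm E(\tilde q\mathbf 1_G\mid z)$. The two norm estimates of that proof hold with $\tilde q$ in place of $q$, which gives the required bound. ∎
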